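# An oracle inequality for bottom-up Unbalanced Haar thresholding of arbitrary one-dimensional signals in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bottom-up Unbalanced Haar (UH) transform repeatedly merges the two neighbouring segments whose detail coefficient is smallest. Nothing in this rule keeps the basis balanced, and existing risk bounds for bottom-up smoothers concern modified rules. We ask whether the unmodified transform can estimate an arbitrary function. For one-dimensional data in iid Gaussian noise, we prove an oracle inequality which holds for every signal and every threshold not below the noise standard deviation. With a suitable threshold, the risk bound is that of exact penalised least squares, up to a constant. In particular, the mean-square error is $O\{(\log n/n)^{2/3}\}$ for functions of bounded variation, and $O(k\log n/n)$ for step functions with $k$ pieces of arbitrary lengths and heights.

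We also study the basis selected under pure Gaussian noise. Its expected depth at each point is $O(\log n)$, and the expected number of coefficients surviving the universal threshold is of order $(\log n)^{1/2}$.

**Keywords:** adaptive basis, bottom-up segmentation, oracle inequality, thresholding, Ward's method, wavelets.

## 1 Introduction

We consider the recovery of a vector $f\in\mathbb R^n$, typically the values of a function on an equispaced grid, from

$$X_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are iid $N(0,\sigma^2)$. Let $k(g)$ be the number of constant pieces of a vector $g$, and let $\|\cdot\|$ be the Euclidean norm. The usual benchmark for a piecewise constant estimator is

$$R_\lambda(f)=\min_{g\in\mathbb R^n}\{\|f-g\|^2+\lambda^2k(g)\}.$$

Penalised least squares attains a constant multiple of $R_\lambda(f)$ with $\lambda^2\asymp\sigma^2\log n$, by optimising over all partitions (Birgé and Massart, 2001; Lebarbier, 2005). Li et al. (2019) obtain related guarantees for multiscale segmentation.

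Fryzlewicz (2007) proposed thresholding in an Unbalanced Haar (UH) basis selected from the data. His risk bound requires the basis to be balanced: both parts of each basis vector must occupy at least a fixed fraction of its support. Section 7.1 of that paper introduces a bottom-up, or "generous", selection rule, which always performs the merge with the smallest detail coefficient. The paper suggests that its risk bound can be used for this rule too. However, the rule does not enforce balance, and the proof of the bound treats the basis as fixed.

The same rule is the method of Ward (1963) restricted to neighbouring clusters. It is also known as bottom-up segmentation (Keogh et al., 2001; Truong et al., 2020). Later theory has changed the rule. Acharya et al. (2016) merge many pairs in each pass. So does the tail-greedy transform of Fryzlewicz (2018), which has logarithmic depth by construction. For step signals with $k$ pieces, the resulting bound on the mean-square error is of order $k\log^2n/n$. The factor $\log^2n$ persists in the recent extension by Maeng et al. (2026). We know of no published risk bound for the original rule.

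In this paper, we ask whether the noise itself can do the work of the balance condition, whatever the signal. We show that in model (1) it can. For every $f$ and every threshold $\lambda\ge\sigma$, the risk is at most a constant multiple of $R_\lambda(f)$ plus a remainder which does not depend on $f$. This removes a logarithm from the bounds for the modified rules and extends them from step functions to all signals. The bound is familiar from least squares. What is new is that one-at-a-time merging attains it.

Section 2 describes the transform and shows that the randomness of the noise is essential. Section 3 contains the oracle inequality. Section 4 studies pure noise and gives a lower bound for the remainder. Proofs are collected at the end.

## 2 The bottom-up Unbalanced Haar transform

### 2.1 Construction

Intervals are sets of consecutive integers. For an interval $A$, let $\bar x_A$ be the mean of $x$ over $A$, and put $z_A(x)=|A|^{1/2}\bar x_A$. If $B$ is the right neighbour of $A$, the unit UH vector $\psi_{A,B}$ is defined by

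$$\langle x,\psi_{A,B}\rangle=d_{A,B}(x)=\left(\frac{|A||B|}{|A|+|B|}\right)^{1/2}(\bar x_A-\bar x_B).$$

The transform starts with $n$ blocks of length one. At each step it merges the neighbouring blocks $A,B$ which minimise $|d_{A,B}(X)|$, with ties broken arbitrarily. We call this minimum the *size* of the merge. The $n-1$ vectors $\psi_{A,B}$ so obtained, together with the constant unit vector, form an orthonormal basis of $\mathbb R^n$. With a priority queue, the computation takes $O(n\log n)$ operations.

Let $\mathcal P_t$ be the partition reached just before the first merge of size greater than $t$, or the trivial partition if there is no such merge. All neighbouring blocks of $\mathcal P_t$ satisfy $|d_{A,B}(X)|>t$.

### 2.2 Absence of balance

Risk bounds for adaptive segmentation are often proved deterministically, on the event that $|z_A(\varepsilon)|\le C\sigma(\log n)^{1/2}$ for all intervals $A$. No such proof is possible here.

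**Example.** Let $n$ be even, $f_i=0.1\,\mathbb I(i>n/2)$ and $\varepsilon_i=(-1)^i$, so that $|z_A(\varepsilon)|\le1$ for all $A$. Merging two singletons has size between $1.34$ and $1.5$. Merging a singleton with a block of length $m\ge2$ has size at most $(1+1/m)^{1/2}+0.1<1.33$. The first block to be formed therefore absorbs all other points one by one, and every detail coefficient is below $1.5$ in absolute value. Any threshold $\lambda\ge1.5$ yields a constant estimate, with squared error at least $n/400$.

## 3 Function estimation via bottom-up thresholding

### 3.1 The estimation algorithm

1. Compute the bottom-up UH transform of $X$.
2. Replace each detail coefficient $y$ by $\delta_\lambda(y)$, where $\delta_\lambda(y)=0$ for $|y|\le\lambda$, and $|\delta_\lambda(y)-y|\le\lambda$ for all $y$. Keep the coefficient of the constant vector.
3. Invert the transform to obtain $\hat f$.

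Hard thresholding, soft thresholding and the continuous rules of Fryzlewicz (2007) are all admissible.

### 3.2 Mean-square risk theory

Put $\rho(t)=te^{-t^2/2}$.

**Theorem 3.1** *There is an absolute constant $C$ such that, in model (1), for every $n$, every $f\in\mathbb R^n$ and every $\lambda\ge\sigma$,*

$$\mathbb E\|\hat f-f\|^2\le C\{R_\lambda(f)+n\lambda^2\rho(\lambda/\sigma)\}.\tag{2}$$

*The same bound holds for the estimator which averages $X$ over the blocks of $\mathcal P_\lambda$.*

**Corollary 3.1** *Assume model (1) with $n\ge3$.*

1. *If $\lambda^2=\sigma^2(2\log n+\log\log n)$, then for every $f$,*
$$\mathbb E\|\hat f-f\|^2\le C\min_g\{\|f-g\|^2+\sigma^2k(g)\log n\}.$$
2. *If $k(f)\le k\le n$ and $\lambda^2=4\sigma^2\log(en/k)$, then $\mathbb E\|\hat f-f\|^2\le C\sigma^2k\log(en/k)$.*
3. *Let $f_i=F(i/n)$, with $F$ and $\sigma$ fixed. Suppose that $F$ is Hölder continuous of order $\alpha\in(0,1]$ on each of finitely many intervals partitioning $[0,1]$, or that it has bounded variation, in which case put $\alpha=1$. With the threshold of part 1, or the universal threshold $\sigma(2\log n)^{1/2}$,*
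$$n^{-1}\mathbb E\|\hat f-f\|^2=O\{(\log n/n)^{2\alpha/(1+2\alpha)}\}.$$

The threshold in part 2 depends on $k$, and the rate there is minimax for $k\ge3$ (Gao et al., 2020). For the classes in part 3, Fryzlewicz (2007) bounds the integrated squared error in a balanced basis by a multiple of $n^{-2\alpha/(1+2\alpha)}\log^2n$, and requires a Lipschitz shrinkage rule.

The proof rests on short intervals with an unusually large noise sum. They act as barriers which hold back a growing block while the segments beyond it merge with one another. Barriers of strength $t$ occur at rate at least $c\rho(t)$, and noise sustains boundaries of $\mathcal P_t$ at rate at most $C\rho(t)$. As these rates match, a block absorbs about a constant number of segments each time it doubles its advance into a flat stretch.

For general signals this is not enough. The mean of a block can drift as it absorbs data at its other end, and it may then cross barriers cheaply. We show that such crossings account for only a small fraction of the total bias. We then show that only boundedly many scales per breakpoint matter on average, which removes the second logarithm. This last step is in the spirit of the ring decompositions of Cohen et al. (1999) and the linear-size pair decompositions of Callahan and Kosaraju (1995).

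## 4 Basis selection under pure noise

**Theorem 4.1** *Assume model (1) with $f$ constant and $n\ge2$. There are absolute constants $c,C,t_0>0$ such that the following hold.*

1. *For each $i$, the expected number of selected basis vectors whose support contains $i$ is at most $C\log n$.*
2. *If $t=\lambda/\sigma\ge t_0$ and $n\ge10t^{10}$, the expected number of detail coefficients exceeding $\lambda$ in absolute value lies between $cn\rho(t)$ and $C\{1+n\rho(t)\}$. In particular, hard thresholding has risk at least $cn\lambda^2\rho(t)$.*
3. *As $n\to\infty$, the largest squared detail coefficient is $\sigma^2\{2\log n+\log\log n+O_P(1)\}$.*

Part 1 recovers, in expectation, the logarithmic depth which Fryzlewicz (2007, Proposition 2.2) derives from balance. Part 2 shows that the remainder in (2) has the correct order in the stated range.

In a fixed basis, the term $\log\log n$ in part 3 has the opposite sign. This is why the universal threshold of Donoho and Johnstone (1994) removes all the noise with probability tending to one. In the bottom-up basis it leaves of order $(\log n)^{1/2}$ coefficients on average.

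Our constants are large, and we have not tried to optimise them. We make no claim for other noise distributions or for the version of the transform for images.

## Proofs

We take $\sigma=1$. The letters $c,C$ denote positive absolute constants, and $t_0,\ell_0$ are sufficiently large constants. We write $\|x\|_U$ for the norm of $x$ restricted to $U$. The boundary $y$ lies between the points $y$ and $y+1$. From the definition of $d_{A,B}$,

$$d_{A,B}^2\le z_A^2+z_B^2,\qquad |d_{A,B}|\le|z_B|+\min\{1,(|B|/|A|)^{1/2}\}|z_A|,\tag{3}$$

and the same holds with the roles of $A$ and $B$ exchanged. We use three known results.

- **(F1)** As $m\to\infty$, $\max_{U\subset(0,m]}z_U(\varepsilon)^2=2\log m+\log\log m+O_P(1)$, where the maximum is over intervals (Siegmund and Venkatraman, 1995; Kabluchko, 2007, Theorem 1.3).
- **(F2)** The Hardy–Littlewood maximal function $\mathcal Mx(i)=\max_{U\ni i}|U|^{-1}\sum_{u\in U}|x_u|$, taken over intervals, satisfies $\|\mathcal Mx\|\le C\|x\|$.
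- **(F3)** A sum of $q$ independent centred variables with eighth moments at most $b$ has eighth moment at most $Cbq^4$ (the Marcinkiewicz–Zygmund inequality).

### Chains

A *$t$-chain* for $x$ is a sequence of consecutive intervals in which all neighbours satisfy $|d_{A,B}(x)|>t$. Consecutive blocks of $\mathcal P_t$ form a $t$-chain for $X$. A *$t$-quadruple* is a $t$-chain for $\varepsilon$ with four members. Let $Z(W,t)$ be the largest number of disjoint $t$-quadruples in the interval $W$.

We use the following *scanning argument*. Consider a class of configurations, each determined by the noise on the interval it occupies. If $W$ contains one with probability at most $1/2$, then it contains $j$ disjoint ones with probability at most $2^{-j}$. To see this, reveal the noise from left to right until a configuration is complete, and repeat on the independent remainder.

**Lemma 1** *Let $t\ge t_0$, $|W|\le\ell\le e^{t^2}$ and $1\le s\le\ell$, and let $S$ be a fixed set of boundaries. Consider neighbouring intervals $A,B\subset W$ whose common boundary is in $S$, or whose lengths are both at least $s$. The probability that some such pair has $|d_{A,B}(\varepsilon)|>t$ is at most $Ct^{22}(|S|+\ell/s)e^{-t^2/2}$.*

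**Proof.** Except with probability $\ell^2e^{-9t^2/2}\le e^{-t^2/2}$, all intervals $U\subset W$ have $|z_U|\le3t$. Let the mesh of $U$ be the largest power of two not exceeding $\max(1,|U|t^{-6})$. Obtain $\tilde U$ by rounding the boundaries of $U$ inwards to multiples of the mesh. Then $|z_U|\le|z_{\tilde U}|+6t^{-2}$. By (3), $|d_{A,B}|>t$ forces
$$z_{\tilde A}^2+z_{\tilde B}^2>(t-9t^{-2})^2,$$
which has probability at most $2e^{-t^2/2}$ for a given pair $(\tilde A,\tilde B)$.

Given the common boundary, there are at most $Ct^2$ choices for each mesh and $2t^6$ for each rounded length, hence at most $Ct^{16}$ pairs. If both lengths are at least $s$, both meshes are multiples of a fixed power of two $\kappa\ge st^{-6}/2$. The boundary then matters only through its roundings up and down to $\kappa\mathbb Z$, which leaves at most $Ct^6\ell/s$ cases. A union bound completes the proof. □

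**Lemma 2**

*(a) For each $\omega>0$ there is $c_\omega>0$ such that the following holds for all large $t$. If $|V|\le c_\omega/\rho(t)$, then with probability at least $1-\omega$ the interval $V$ contains no $t$-quadruple, and all neighbours $A,B\subset V$ with $|d_{A,B}(\varepsilon)|>t$ have both lengths at most $t^{26}$.*

*(b) For $t\ge t_0$ and $p\ge1$, we have $\{\mathbb EZ(W,t)^p\}^{1/p}\le C_p\{1+|W|\rho(t)\}$.*

**Proof.** (a) We may take $|V|=m=\lfloor c_\omega/\rho(t)\rfloor$. Then
$$2\log m+\log\log m=t^2+2\log c_\omega-\log2+o(1).$$
By (F1), if $c_\omega$ is small, then with probability at least $1-\omega/2$ all $U\subset V$ have $|z_U|\le t-1/t$.

By Lemma 1, except with probability $O(1/t)$, the shorter member of any pair with $|d_{A,B}|>t$ has length below $t^{22}$. The longer member then has length at most $t^{26}$, since otherwise (3) gives $|d_{A,B}|\le t-1/t+t^{-2}t=t$.

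There are at most $mt^{104}$ sequences of four consecutive intervals of such lengths. In each, the first and third coefficients are independent. So a $t$-quadruple occurs among them with probability at most $mt^{104}e^{-t^2}\to0$.

(b) Take $\omega=1/2$ and cut $W$ into $\lceil|W|/m\rceil$ intervals $V$ of length at most $m$. Each cut is crossed by at most one member of a disjoint family. By the scanning argument, $\mathbb P\{Z(V,t)\ge j\}\le2^{-j}$. Minkowski's inequality gives the result. □

Fix $\theta=1/100$, and write $L=\log\ell$ from now on. Given $\ell$ and a vector $h$, call a point *rough* if $\mathcal Mh>\ell^{-\theta/4}$ there. If $\|h\|^2\le\ell^{1-\theta}$, then by (F2) there are at most $C\ell^{1-\theta/2}$ rough points.

**Lemma 3** *Let $\ell\ge\ell_0$ and $|W|\le\ell$, and let $h$ be deterministic with $\|h\|^2\le\ell^{1-\theta}$. There is a function $Z'$ of the noise on $W$, with $\mathbb P(Z'\ge j)\le2^{-j}$, such that the following holds whenever $(2-\theta/8)L\le t^2\le3L$. Every $t$-chain for $\varepsilon+h$ in $W$ has at most*
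$$C\{1+\|h\|^2/L+Z'+Z(W,t-1/t)\}$$
*members.*

**Proof.** Put $t'=\{(2-\theta/4)L\}^{1/2}$, so that $t-t'\ge cL^{1/2}$. Call a pair of neighbours *exceptional* if $|d_{A,B}(\varepsilon)|>t'$ and either both lengths are at least $\ell^{\theta/4}$, or the common boundary adjoins a rough point. By Lemma 1, such a pair exists with probability at most $CL^{11}\ell^{-\theta/8}\le1/2$. Let $Z'$ be the largest number of disjoint exceptional pairs. The scanning argument gives its tail bound.

Divide the chain into groups of four, leaving at most three members over. At most $C\|h\|^2/L$ groups carry a part of $h$ with norm at least $t-t'$. At most $Z'$ groups contain an exceptional pair.

In any other group, each pair has $|d_{A,B}(\varepsilon)|>t'$ and is not exceptional. Hence $|d_{A,B}(h)|\le2\ell^{\theta/8-\theta/4}\le1/t$, and the group is a $(t-1/t)$-quadruple. □

### Barriers

Put $w=\lceil t^{10}\rceil$, and call an interval of length $5w$ a *zone*. Fix $\gamma\ge2$ such that
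$$4\sum_{m\ge1}m\exp\{-(\gamma m^{1/20}-1)^2/2\}\le1/2.$$
Let $I$ be an interval in the middle fifth of a zone. Its two boundaries are its *edges*, and the two adjacent intervals of length $2w$ are its *flanks*. We call $I$ a *$t$-barrier* for $x$ if:

- **(B1)** $|I|\le\{t/(10\gamma)\}^2$ and $z_I(x)\ge t+2/t$;
- **(B2)** the residual $\xi=x-\bar x_I\mathbb I_I$ satisfies $|z_U(\xi)|\le\gamma m^{1/20}$ for each edge $y$, each $m\ge1$, and each interval $U\subset(y-m,y+m]$ contained in $I$ or in the flank at $y$.

Condition (B1) implies $\bar x_I\ge10\gamma$. By (B2), $|\bar\xi_U|\le\gamma|U|^{-9/20}$ whenever such an interval $U$ adjoins $y$.

**Lemma 4** *If $t\ge t_0$ and the deterministic vector $h$ has $|h_i|\le t^{-7}$ on a zone, then the zone contains a $t$-barrier for $\varepsilon+h$ with probability at least $cw\rho(t)$.*

**Proof.** Fix $I$ of admissible length. The variables $z_U(\xi)$ are Gaussian, with variance at most one and mean at most one in absolute value. They are jointly independent of $z_I$. By the choice of $\gamma$, (B2) has probability at least $1/2$. So $I$ is a barrier with probability at least $ct^{-1}e^{-t^2/2}$. There are at least $cwt^2$ choices of $I$, and it remains to show that a zone cannot hold two barriers $I\ne I'$.

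If they are disjoint, $I'$ lies in a flank of $I$, and $z_{I'}\le\gamma(2w)^{1/20}<t$. If they overlap, we may assume $I\not\subset I'$. A component $U$ of $I\setminus I'$ adjoins an edge of $I$ from inside and an edge of $I'$ from outside. This gives $9\gamma\le\bar x_U\le\gamma$. Both cases are impossible. □

**Lemma 5** *Let $t\ge t_0$, and apply the transform to a vector $x$ with a $t$-barrier $I$. Suppose that, just before the first merge across an edge of $I$, every block of length at least $w$ which meets a flank has mean at most $t^{-3}$ in absolute value. Then this merge has size greater than $t$.*

**Proof.** Let the merge join $P\subset I$ to $Q$ outside $I$. Denote their lengths by $p,q$, and put $a=\bar x_I$. Since $\bar x_P\ge a-\gamma$ and $|\bar x_Q|\le\gamma$, its size is at least

$$\tfrac12a\min(p,q)^{1/2}\ge5\gamma\min(p,q)^{1/2}.\tag{4}$$

We compare it with the other available merges. If $P\ne I$, then $P$ has a neighbour in $I$, of length $p'$ say. By (3) and (B2), merging these two would have size at most
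$$\gamma p^{1/20}+\gamma\min\{1,(p/p')^{1/2}\}(p+p')^{1/20}\le3\gamma p^{1/20}.$$
If $q<t^5$, merging $Q$ with its other neighbour would have size at most $3\gamma q^{1/20}$. This follows in the same way if that neighbour is shorter than $w$. Otherwise the size is at most $\gamma q^{1/20}+q^{1/2}t^{-3}$.

As the merge performed is the smallest available, (4) rules out $q\le p$, and then rules out $P\ne I$. So $P=I$ and $q>p$, and the size is at least $t/2$. This exceeds $3\gamma t^{1/4}$, so $q\ge t^5$ and $|\bar x_Q|\le t^{-2}$. Since $p\le t^2$, the size is
$$(1+p/q)^{-1/2}p^{1/2}(a-\bar x_Q)\ge(1-t^{-3})(t+1/t)>t.\qquad\square$$

### Absorption

Let $J=(y,y']$ with $y\ge1$. Write $X=\mu+h+\varepsilon$ on $J$, with $\mu$ constant and $h$ deterministic, and put $H=\|h\|_J^2$. An *absorption* in $J$ is a merge $(A,B)$ with $y\in A$ and $B\subset J$. For $\ell=2^j\le|J|$, the *window* at scale $j$ is
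$$W=[y+\ell,y+2\ell)\cap J.$$
Let $(A_1,B_1),\dots,(A_m,B_m)$ be the absorptions with $B_i\subset W$, in order. Let $\beta$ be the largest value of $|\bar X_A-\mu|$ over all blocks $A$ ever formed which contain $y$ and end in $(y+\ell/4,y+\ell/2]$. Put $\beta=0$ if there are none. Thus $\beta$ measures the drift of the block as it approaches $W$.

**Lemma 6** *For each $\eta\in(0,1)$ there is a function $M_W\ge1$ of the noise on $J$, with $\mathbb EM_W^8\le C_\eta$, such that, whatever the data outside $J$,*

$$T:=\sum_{i<m}|B_i|(\bar X_{A_i}-\mu)^2\le(1+L+H)M_W+\eta\ell\beta^2.\tag{5}$$

*If $H=0$ and $\beta\le\ell^{-1/4}$, then also $m\le M_W$.*

**Proof.** Translate so that $y=0$ and $\mu=0$. Set $h=0$ outside $J$, and assume $m\ge1$.

*A deterministic bound.* For $i<m$, let $B_i'\subset B_{i+1}$ be the right neighbour of $B_i$ when $B_i$ is absorbed. We have $|B_i|\le\ell\le|A_i|$ and $|d_{A_i,B_i}|\le|d_{B_i,B_i'}|$. Hence
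$$|B_i|\bar X_{A_i}^2\le4d_{A_i,B_i}(X)^2+2z_{B_i}(X)^2\le6z_{B_i}(X)^2+4z_{B_i'}(X)^2.$$
Summing gives

$$T\le20H+20\min\Big\{\|\varepsilon\|_W^2,\ m\max_{U\subset W}z_U(\varepsilon)^2\Big\}.\tag{6}$$

Both assertions therefore always hold with $M_W=20+\ell+20\|\varepsilon\|_W^2$. We use this value if $\ell$ is below a constant depending on $\eta$, or if one of the events (E1)–(E4) imposed below fails. Each fails with probability at most $C\ell^{-16}$. By the Cauchy–Schwarz inequality, these cases contribute at most $C_\eta$ to $\mathbb EM_W^8$. The first two events are:

- **(E1)** $\|\varepsilon\|_W^2\le2\ell$, and $|z_U(\varepsilon)|\le7L^{1/2}$ for all intervals $U\subset J\cap(0,2\ell)$;
- **(E2)** $Z(W,L^{1/2}/6)\le\ell^{1-1/80}$.

For (E2), apply Lemma 2(b) with large $p$, noting that $\ell\rho(L^{1/2}/6)\le L^{1/2}\ell^{1-1/72}$. If $H\ge\ell$, then (6) and (E1) give $T\le60H$. So assume $H<\ell$.

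Put $V=(\ell/4,\ell/2]$, a subset of $A_1$. Until $A_1$ is formed, a block which meets $V$ either contains $0$ or lies in $J\cap(0,2\ell)$. Moreover:

(∗) If a merge across a boundary inside $V$ has size greater than $t$, then $W$ contains a $t$-chain for $X$ with at least $m$ members.

Indeed, $\mathcal P_t$ is then reached before $A_1$ is formed, so each $B_i$ is a union of its blocks.

*A bound for arbitrary drift.* By (F2), $\mathcal Mh>L^{1/4}$ at only $o(\ell)$ points. So $V$ contains $c\ell$ disjoint groups of $1601$ consecutive points on which $\mathcal Mh\le L^{1/4}$. We require:

- **(E3)** in one of these groups, the central point $i$ has $X_i\ge L^{1/2}$, and all other points $u$ have $|X_u|\le L^{1/2}/2$.

The groups qualify independently, each with probability at least $\ell^{-2/3}$.

Suppose $\beta\le L^{1/2}/2$. The first block to merge with $\{i\}$ has mean at most $L^{1/2}/2$. This follows from (E3) if its length is at most $800$, from the definition of $\beta$ if it contains $0$, and from (E1) and the bound on $\mathcal Mh$ otherwise. The merge therefore has size greater than $L^{1/2}/3$, and (∗) applies.

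Each group of four members of the resulting chain either carries a part of $h$ with norm at least $L^{1/2}/6$, or is an $(L^{1/2}/6)$-quadruple. Thus
$$m\le3+4(36H/L+\ell^{1-1/80}),$$
and (6) gives $T\le C(H+\ell^{1-\theta})$.

If instead $\beta>L^{1/2}/2$, then (6) gives $T\le20H+160\ell\beta^2/L$. In both cases,
$$T\le C(H+\ell^{1-\theta})+160\ell\beta^2/L.$$
For large $\ell$, this proves (5) with $M_W$ any sufficiently large constant, provided that $H\ge\ell^{1-\theta}$ or $\beta\ge L^{-2}$.

*A bound for small drift.* Let $H<\ell^{1-\theta}$. For integers $k\ge0$ with $2^k\le\ell^{\theta/16}$, define $t_k>1$ by $\ell\rho(t_k)=2^k$. Then $(2-\theta/8)L\le t_k^2\le3L$.

For each $k$, fix $c\ell/w$ disjoint zones in $V$ which contain no rough point, where $w=\lceil t_k^{10}\rceil$. By Lemma 4, the probability that none of them contains a $t_k$-barrier is at most $\exp(-c2^k)$. We require:

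- **(E4)** for some admissible $k$, one of these zones contains a $t_k$-barrier.

Let $\hat k$ be the least such $k$, and put $t=t_{\hat k}$.

Suppose $\beta<L^{-2}$. Just before this barrier is first crossed, consider a block of length at least $w$ which meets a flank. If it contains $0$, it ends in $V$, and its absolute mean is at most $L^{-2}\le t^{-3}$. Otherwise its absolute mean is at most $7L^{1/2}t^{-5}+\ell^{-\theta/4}\le t^{-3}$. Lemma 5, (∗) and Lemma 3 now give
$$m\le C\{1+H/L+Z'+Z(W,t-1/t)\}.$$
By (6), both assertions hold with $M_W=C\{1+Z'+Z(W,t-1/t)\}$.

Finally, $\hat k$ depends only on the noise in $V$, which is disjoint from $W$. Since $\rho(t-1/t)\le e\rho(t)$, Lemma 2(b) bounds the contribution to $\mathbb EM_W^8$ by $C\sum_k2^{8k}\exp(-c2^k)\le C$. □

### Proofs of the main results

**Proof of Theorem 3.1.** Since $\|\hat f-X\|^2\le n\lambda^2$, and likewise for the averaging estimator, the result is immediate for bounded $\lambda$. We assume that $\lambda$ is large.

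*Step 1: cells.* Put $N=\lceil1/\rho(\lambda)\rceil$, so that $2\log N\le\lambda^2\le3\log N$. Let $g^*$ attain $R_\lambda(f)$. Cut each constant piece of $g^*$, from left to right, into maximal intervals $J$ with
$$|J|\le N,\qquad\|f-\bar f_J\|_J^2\le\lambda^2.$$
Call these intervals *cells* and their boundaries *knots*, and let $K$ be the number of cells.

Suppose that a cell is shorter than $N$ and is not the last in its piece. Extended by one point, it carries more than $\lambda^2$ of $\|f-g^*\|^2$. The extended cells cover each point at most twice, so
$$K\lambda^2\le2R_\lambda(f)+n\lambda^2\rho(\lambda).$$
It suffices to bound the risk by $CK\lambda^2$.

Let $g$ equal $\bar f_J$ on each cell $J$, and put $h=f-g$. Then $\|h\|^2\le K\lambda^2$. As $h$ sums to zero on each cell, $|z_U(h)|\le2\lambda$ for all intervals $U$.

*Step 2: reduction to the bias.* Fewer than $K$ blocks of $\mathcal P_\lambda$ have a knot in their interior. The blocks contained in any one cell form a $\lambda$-chain. Lemma 3 with $\ell=N$, and Lemma 2(b), therefore give $\mathbb E|\mathcal P_\lambda|\le CK$.

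For a partition $\mathcal Q$ into intervals, let $\Pi_{\mathcal Q}$ denote averaging over its members, and put
$$\Xi=\max_{\mathcal Q}\{\|\Pi_{\mathcal Q}\varepsilon\|^2-4\lambda^2|\mathcal Q|\}.$$
Then $\mathbb Ee^{\Xi/4}\le\sum_m\binom nm(2^{1/2}e^{-\lambda^2})^m$. Jensen's inequality gives $\mathbb E\Xi\le6ne^{-\lambda^2}\le6K$.

Write $\Pi=\Pi_{\mathcal P_\lambda}$. All coefficients inside the blocks of $\mathcal P_\lambda$ are set to zero, so $\|\hat f-\Pi X\|^2\le\lambda^2|\mathcal P_\lambda|$. Also,
$$\|\Pi X-f\|\le\|\Pi\varepsilon\|+\|h\|+\|g-\Pi g\|,$$
and $\|\Pi\varepsilon\|^2\le4\lambda^2|\mathcal P_\lambda|+\Xi$. For both estimators, it remains to prove

$$\mathbb E\|g-\Pi g\|^2\le CK\lambda^2.\tag{7}$$

Fix $D\in\mathcal P_\lambda$ with $r:=(g-\bar g_D)\mathbb I_D\ne0$. Then $\|r\|^2$ is the sum of $d_{A,B}(g)^2$ over the merges inside $D$. Merges within one cell contribute nothing.

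Call a merge a *junction* if both $A$ and $B$ have interior knots, and let $S_D$ be the contribution of the junctions inside $D$. Each junction reduces the number of blocks with an interior knot, and only a merge across a knot can increase it. There are thus at most $K$ junctions in all. Their UH vectors are constant on the members of a partition into at most $3K+1$ intervals. Writing $g=X-h-\varepsilon$, we obtain

$$\mathbb E\sum_DS_D\le3\{K\lambda^2+\|h\|^2+4\lambda^2(3K+1)+\mathbb E\Xi\}\le CK\lambda^2.\tag{8}$$

Every other merge is an absorption in a cell $J=(y,y']$ with $y$ interior to $D$, or the mirror image of one. We call the corresponding windows, in both directions, the *windows of $D$*. Different blocks have different windows. We write formulae for one direction only.

*Step 3: the cost of a window.* Let $\phi$ vanish outside $D$ and be constant on the intersection of $D$ with each cell. For $1\le i\le|J|$, and for the window $W$ with $\ell=2^j$, define
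$$G_\phi(i)=|\phi_{y+i}|+\max_{a\ge1}\frac1{a+i}\sum_{y-a<u\le y}|\phi_u|,\qquad\Gamma_W(\phi)=\ell\,G_\phi(\ell)^2.$$
The function $G_\phi$ is non-increasing in $i$, subadditive in $\phi$, and at most $2\mathcal M\phi(y+i)$. By (F2), summing over the windows of $D$ gives

$$\sum_W\Gamma_W(\phi)\le C\|\phi\|^2.\tag{9}$$

Consider an absorption inside $D$ with $A=(y-a,y+p]$ and $B=(y+p,y+p']$. Put $s=\sum_{y-a<u\le y}(g_u-\bar g_J)$. Then $|s|/(a+i)\le G_r(i)$ whenever $y+i\in D\cap J$, and

$$d_{A,B}(g)^2=s^2\left(\frac1{a+p}-\frac1{a+p'}\right)\le2\sum_{p<i\le p'}G_r(i)^2.$$

Define, with the outer sum over the absorptions in $J$ inside $D$,
$$T_W=\sum_{(A,B)}\min\Big\{d_{A,B}(g)^2,\ 2\sum_{y+i\in B\cap W}G_r(i)^2\Big\}.$$
It follows that

$$\|r\|^2\le S_D+\sum_WT_W,\qquad T_W\le2\Gamma_W(r).\tag{10}$$

For a second bound on $T_W$, let $\zeta_J^2$ be the maximum of $\min(1,N/|U|)\,z_U(\varepsilon+h)^2$ over the intervals $U$ which meet or adjoin $J$. At most $C4^iN^2$ of them have length at most $2^iN$. Hence
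$$\mathbb E\zeta_J^2\le C\lambda^2+C\sum_{i\ge0}2^{-i}(1+i+\log N)\le C\lambda^2.$$
By (3), each absorption in $J$ inside $D$ has $|d_{A,B}(g)|\le\lambda+2\zeta_J$. We use this for the at most two absorbed blocks which meet $W$ without lying in it, and for the last one which lies in it.

For the others, we use $d_{A,B}(g)^2\le|B|(\bar g_A-\bar g_J)^2$ and Lemma 6 with $\mu=\bar g_J$. If there are any such absorptions, the blocks which define $\beta$ lie in $D$. They satisfy
$$|\bar g_A-\bar g_J|=\frac{|s|}{a+p}\le4G_r(\ell),$$
because $p>\ell/4$. All the blocks $A$ involved have $|A|\ge\ell/4$, and hence $\ell(\bar X_A-\bar g_A)^2\le4\zeta_J^2$. So $\ell\beta^2\le32\Gamma_W(r)+8\zeta_J^2$. Since $1+L+H\le3\lambda^2$, (5) gives

$$T_W\le C(\lambda^2M_W+\zeta_J^2)+64\eta\,\Gamma_W(r).\tag{11}$$

*Step 4: most windows are negligible.* The *end pieces* of $D$ are its intersections with the first and last cells it meets. Call an end piece $I$ *heavy* if $\|r\|_I^2>\eta\|r\|^2$. Obtain $\phi$ from $r$ by setting it to zero on the end pieces which are not heavy. Then $\|r-\phi\|^2\le2\eta\|r\|^2$.

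The *fixed scales* of $J=(y,y']$ are $\lfloor\log_2|J|\rfloor$ and the numbers $\lfloor\log_2a\rfloor$, where $a\le|J|$ is the distance from $y$ to an earlier knot. They are deterministic, and there are at most $9K$ of them in each direction.

To see this, consider a scale $j=\lfloor\log_2a\rfloor$ of the second kind. Let each cell $J'$ between the two knots pay $|J'|2^{-j}$ for it, so that at least one unit is collected. A cell $J'$ pays only if $|J'|<2^{j+1}$. For each $j$ it pays at most twice, since the knots $y$ concerned are at least $2^j$ apart. Its total payment is therefore at most $8$.

Write $\Gamma_j$ for $\Gamma_W(\phi)$ at scale $j$ in $J$. We claim that, if $\Gamma_j>0$, then

$$\Gamma_j\le36\cdot2^{-|j-j^*|}\,\Gamma_{j^*}\tag{12}$$

for some scale $j^*$ within distance one of a fixed scale of $J$, or of $\lfloor\log_2|I|\rfloor$ for a heavy end piece $I$.

If the first term in $G_\phi(\ell)$ is the larger, take $j^*=\lfloor\log_2|J\cap D|\rfloor\ge j$, and (12) is immediate.

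Otherwise, note that the ratio in the second term is monotone in $a$ between jumps of $\phi$. Its maximum is therefore attained when $y-a$ is a jump. So $a$ is either a distance to a knot, or such a distance (possibly zero) plus the length of a heavy end piece. Take $j^*=\lfloor\log_2\min(a,|J|)\rfloor$ and $\ell^*=2^{j^*}$. If $\ell\le\ell^*$, we use $\ell^*\le a$. If $\ell>\ell^*$, we use $a<2\ell^*$. In both cases,
$$\frac{\ell}{(a+\ell)^2}\le9\cdot2^{-|j-j^*|}\frac{\ell^*}{(a+\ell^*)^2},$$
which proves (12).

*Mark* a window of $D$ if its scale is within an integer distance $b$ of a fixed scale of its cell, or of $\lfloor\log_2|I|\rfloor$ for a heavy end piece $I$. By (9), (12) and subadditivity,
$$\sum_{W\text{ unmarked}}\Gamma_W(r)\le C(2^{-b}+\eta)\|r\|^2,$$
where $C$ does not depend on $b$ or $\eta$. We apply (10) to the unmarked windows and (11) to the marked ones. Now fix $\eta$ small and $b$ large, so that the multiples of $\|r\|^2$ which result total at most $\|r\|^2/2$. Then

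$$\|r\|^2\le2S_D+C\sum_{W\text{ marked}}(\lambda^2M_W+\zeta_{J(W)}^2),\tag{13}$$

where $J(W)$ is the cell containing $W$.

*Step 5: the random marks.* The lengths of the end pieces depend on the noise, so we cannot yet take expectations in (13). We show that, for heavy pieces, these lengths are nearly determined by $\|r\|$.

Let $D$ meet the cells numbered $k_1,\dots,k_2$, and put $q=k_2-k_1+1$. Let $I$ be a heavy end piece, $I'$ the other end piece, and $I_0$ the union of the cells between them. Omitting $I_0$ if it is empty,
$$|D|\,\bar r_I=|I_0|(\bar g_I-\bar g_{I_0})+|I'|(\bar g_I-\bar g_{I'}).$$
So for $U=I_0$ or $U=I'$, the difference $\Delta=|\bar g_I-\bar g_U|$ satisfies $|U|\Delta\ge|D||\bar r_I|/2$. In particular, $\Delta\ge|\bar r_I|/2$.

We also have $\min(|I|,|U|)\Delta^2\le2\|r\|^2$. When $|U|<|I|$, this gives $|I||\bar r_I|\Delta\le4\|r\|^2$. Using $|I|\bar r_I^2>\eta\|r\|^2$, we obtain in all cases
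$$\frac\eta4\|r\|^2\le|I|\Delta^2\le\frac{16}\eta\|r\|^2.$$
There are at most three possible values of $\Delta$, and they depend only on $(k_1,k_2)$.

Let $u$ be the integer power of two with $u\le\|r\|^2/\lambda^2<2u$. Every window marked because of an end piece has its scale within a constant $b'$ of $\log_2(u\lambda^2/\Delta^2)$, for one of the non-zero values of $\Delta$.

For deterministic $(k_1,k_2,u)$, let $Y(k_1,k_2,u)$ be the sum of $M_W-\mathbb EM_W$ over all windows with such scales which belong to the knots between these cells. Each cell contributes a bounded number of terms, and different cells contribute independently. By (F3), $\mathbb EY(k_1,k_2,u)^8\le Cq^4$.

Inequality (13) now yields $u\lambda^2\le C_1\{F_D+\lambda^2|Y(k_1,k_2,u)|\}$ for an absolute constant $C_1\ge1$, where
$$F_D=S_D+q\lambda^2+\sum_{J\cap D\ne\emptyset}\zeta_J^2+{\sum_W}'(\lambda^2M_W+\zeta_{J(W)}^2).$$
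The primed sum is over the windows of $D$ within distance $b$ of a fixed scale. These windows belong to a deterministic set of at most $CK$ windows. Each cell meets at most two blocks with $q\ge2$. Together with (8), this gives $\mathbb E\sum_DF_D\le CK\lambda^2$.

If $u\lambda^2>2C_1F_D$, then $u\ge q$ and $|Y(k_1,k_2,u)|\ge u/(2C_1)$. Distinct blocks have distinct pairs $(k_1,k_2)$. With $u$ running over powers of two, Markov's inequality gives
$$\mathbb E\|g-\Pi g\|^2\le CK\lambda^2+C\lambda^2\sum_{k_1<k_2}\sum_{u\ge q}u\cdot\frac{q^4}{u^8}\le CK\lambda^2\Big(1+\sum_{q\ge2}q^{-3}\Big).$$
This proves (7), and hence the theorem. □

**Proof of Corollary 3.1.** In part 1, $n\rho(\lambda)\le2$ and $R_\lambda(f)\ge\lambda^2$. In part 2, $n\rho(\lambda)\le k$ and $R_\lambda(f)\le k\lambda^2$.

In part 3, for each $k$ there is a step function with $O(k)$ pieces within uniform distance $O(k^{-\alpha})$ of $F$ on the grid. For Hölder pieces, use intervals of equal length. For bounded variation, start a new piece whenever the oscillation would exceed a fraction $1/k$ of the total variation. Take $k\asymp(n/\log n)^{1/(1+2\alpha)}$, and note that the remainder in (2) is $O(\log^{3/2}n)$ for both thresholds. □

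**Proof of Theorem 4.1.** We may take $f=0$.

*Part 1.* Every merge involving the block of $i$ is an absorption in $(i,n]$, or the mirror image of one in $[1,i)$. By Lemma 6 with $\eta=1/2$, at most
$$2+M_W+\ell\,\mathbb I(\beta>\ell^{-1/4})$$
absorbed blocks meet a given window. A union bound over the intervals containing $i$ gives
$$\mathbb P(\beta>\ell^{-1/4})\le\sum_{s\ge\ell/4}s\exp\{-s/(2\ell^{1/2})\}\le C/\ell.$$
There are $O(\log n)$ windows, and the claim follows.

*Part 2.* At most $|\mathcal P_t|-1\le4Z((0,n],t)+2$ coefficients exceed $t$ in absolute value. Lemma 2(b) gives the upper bound.

For the lower bound, take $\lfloor n/(5w)\rfloor\ge n/(10w)$ disjoint zones. Each contains a $t$-barrier with probability at least $cw\rho(t)$. The probability that some interval of length at least $w$ which meets a given zone has absolute mean above $t^{-3}$ is at most

$$\sum_{s\ge w}(s+5w)\exp\{-s/(2t^6)\}\le e^{-t^4/3}.\tag{14}$$

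By Lemma 5, with probability at least $cw\rho(t)/2$, the zone contains the boundary of a merge of size greater than $t$. Summing over zones gives the lower bound. Under hard thresholding, each such coefficient contributes more than $t^2$ to $\|\hat f\|^2$.

*Part 3.* Let $t^2=2\log n+\log\log n+x$, so that $n\rho(t)\to2^{1/2}e^{-x/2}$.

Given $\omega>0$, if $x$ is large then Lemma 2(a) applies to $V=(0,n]$. On the event described there, suppose that $\mathcal P_t$ has more than one block. All its blocks then have length at most $t^{26}$, so for large $n$ it contains a $t$-quadruple. This is excluded. Hence, with probability at least $1-\omega$, no coefficient exceeds $t$ in absolute value.

Conversely, by Lemmas 4 and 5, independence of the zones, and (14), the probability that no coefficient exceeds $t$ in absolute value is at most $\exp\{-cn\rho(t)\}+ne^{-t^4/3}$. Its upper limit tends to zero as $x\to-\infty$. □
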